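\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}

\title{How Fast Can Nash Treatment Regimes Be Learned\\ in Polynomial Time?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Nash regime is a treatment rule from which no member of a network gains by deviating alone. Xia, Zhang and Kong (2026) introduced these regimes and obtained polynomial regret rates for a minimizer of the empirical regret. We determine how much of this guarantee survives when the learner must run in polynomial time. Consider $q$ covariates, a $p$-H\"older network model, and a Nash regime with margin exponent $\nu$, where $p$ and $\nu$ are rational and $0<\nu<\min(1,q/p)$. Unless PPAD can be solved in randomized polynomial time, every polynomial-time learner misses all polynomial rates at some fixed model, even if it knows the treatment contrast. For $p\le1$, and under an exponential time hypothesis for PPAD, the best polynomial-time regret is $(\log n)^{-\gamma+o(1)}$, where
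\[
\gamma=\frac{1+\nu}{1-\nu}\left(\frac12+\frac{p}{q-p\nu}\right).
\]
We give a learner that attains this exponent when degrees grow polynomially and the contrast is estimable at a polynomial rate. Under these two conditions, polynomial rates are attainable with unlimited computation, and also in polynomial time if $\nu\ge1$.
\end{abstract}

\section{Introduction}\label{sec:intro}

An individualized treatment regime assigns treatment on the basis of covariates. Without interference, the best regime treats those whose conditional treatment effect is positive, so an accurate estimate of that effect immediately gives a good regime. Smoothness and a margin condition then determine the rate of learning \citep{mammen,audibert,qian}. Under network interference, the effect of treating one person depends on how others are treated. Most methods for this setting maximize a population outcome \citep[e.g.,][]{viviano}.

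\citet{xzk} propose a different target. Working in a version of the random graph model of \citet{liwager}, they seek a regime that gives each person their better treatment when everyone else follows it. They call this a Nash regime, and they measure the departure from it by the average gain from deviating, or regret. Their Theorems~3 and~4 bound the excess regret of Nash learning, which minimizes an empirical regret over a sieve. With smoothness $p$, margin exponent $\nu$, $q$ covariates and degrees of order $n\rho_n$, the bound is
\begin{equation}\label{eq:xzk}
\left(\frac{\log n}{n\rho_n}\right)^{\min(\nu,1)p/[2\{q+\min(\nu,1)p\}]}
\end{equation}
plus the error from estimating the treatment contrast. The minimization is nonconvex. They carry it out by best-response iteration and an evolutionary search, and their theory places a condition on this optimization. We ask whether any efficient procedure can deliver a rate like \eqref{eq:xzk}, and if not, what rate it can deliver.

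Computing equilibria of finite games is complete for the class PPAD \citep{dgp}, even at constant accuracy in sparse two-action games \citep{rubinstein}. Hardness is also known for games in which every player has little influence \citep{goldberg} and for stationary mean-field games \citep{yardim}. \citet{bpr} and \citet{golowich} derive finer running-time bounds for finite games from an exponential time hypothesis. These results concern the worst case over inputs of growing size. They do not cover the present question, in which the model is fixed and smooth, the dimension is fixed, and an exact pure equilibrium with a margin is promised. Statistical work on graphon games \citep{parise,klopp} bounds the error caused by sampling or estimating the network. We know of no earlier result that identifies the best polynomial-time rate for learning an equilibrium over a smoothness and margin class.

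This paper makes three contributions.

First, we show that polynomial rates are computationally out of reach when $\nu<\min(1,q/p)$, provided that PPAD is hard for randomized algorithms. For each polynomial-time learner we construct a single model at which its regret is not $O_p(n^{-c})$ for any $c>0$. The bound is thus pointwise, like \eqref{eq:xzk}. It rests on a worst-case hardness assumption, whereas computational lower bounds in statistics often need average-case ones \citep{berthet}.

Second, we find the exact exponent when $p\le1$ and $\nu<1$. Under an exponential time hypothesis for PPAD, no polynomial-time learner has regret $O_p\{(\log n)^{-\gamma-c}\}$ throughout the class, with $\gamma$ as in the abstract and any $c>0$. For example, take two covariates, a Lipschitz model, $\nu=1/2$, a dense network and a known contrast. Then \eqref{eq:xzk} is $(\log n/n)^{1/10}$, while the best polynomial-time regret is $(\log n)^{-7/2+o(1)}$. The construction places a finite game near a Cantor set of dimension $q-p\nu$, the largest that smoothness and margin allow when $p\le1$.

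Third, we give a polynomial-time learner with regret $O_p\{(\log\log n/\log n)^{\gamma}\}$ for $p\le1$ and $\nu<1$. It needs polynomially growing degrees and a polynomially accurate estimate of the contrast. A variant has a polynomial rate when $\nu\ge1$, so the restriction $\nu<1$ in the lower bound cannot be removed.

Section~\ref{sec:method} describes the model, the hardness hypotheses and the learner. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their limits. All proofs are in the supplementary material that follows.

\section{Methodology}\label{sec:method}

Let $\cX=[-1/2,1/2]^q$, and write $|S|$ for the volume of a set $S$. The H\"older norm $\|f\|_{(p)}$ is the largest of the sup norms of the derivatives of order at most $r=\lceil p\rceil-1$ and the $(p-r)$-H\"older seminorms of those of order $r$.

\subsection{Nash regimes and the model class}

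We use the model of \citet{xzk}. Units have i.i.d.\ covariates $X_i$ with density $p_X$ on $\cX$, and i.i.d.\ latent variables $U_i$ independent of the covariates. Given these, undirected edges appear independently with probabilities $\rho_nG(X_i,U_i,X_j,U_j)$, where $G$ is symmetric and $0<\rho_n\le1$. We observe the graph, the covariates, binary treatments $A_i$ and outcomes $Y_i$. The effect of treating a unit with covariates $x$, when a fraction $\bar a$ of its neighbors is treated, is
\[
\delta(x,\bar a)=(1,x^\top,\bar a,\bar a x^\top)\beta=a(x)+b(x)\bar a .
\]

A regime is a measurable map $d:\cX\to\{0,1\}$. In a large network, the covariates of the neighbors of a unit of type $(x,u)$ have density
\[
\Pi(x,u,y)=\frac{p_X(y)\,E\,G(x,u,y,U)}{E\,G(x,u,X,U)}.
\]
Put $\Pi(x,y)=E\,\Pi(x,U,y)$. The limiting conditional treatment effect in Theorem~1 of \citet{xzk} is then
\begin{equation}\label{eq:tau}
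\tau(x;d)=a(x)+\int_{\cX}k(x,y)d(y)\,dy,\qquad k(x,y)=b(x)\Pi(x,y).
\end{equation}

\begin{definition}[\citealp{xzk}]
Let $\ell(v,z)=\max(v,0)-zv$ for $v\in\mathbb R$ and $z\in[0,1]$. The regret of $d$ is $\cR(d)=E\,\ell\{\tau(X;d),d(X)\}$. A Nash regime is a regime with zero regret.
\end{definition}

The function $\ell$ is nonnegative, $1$-Lipschitz in $v$ and affine in $z$. Let $\cM(p,\nu,B)$, with $B\ge1$, be the class of models that satisfy the next two assumptions.

\begin{assumption}[Smoothness]\label{as:smooth}
We have $p_X\ge1/B$, $1/B\le G\le1$ and $\|\beta\|_2\le B$. Also $\|p_X\|_{(p)}\le B$, and $\|G(\cdot,u,\cdot,v)\|_{(p)}\le B$ for all $u,v$.
\end{assumption}

\begin{assumption}[Margin]\label{as:margin}
There is a Nash regime $d^*$ such that $P\{|\tau(X;d^*)|\le t\}\le Bt^\nu$ for all $t>0$.
\end{assumption}

In this class the minimum regret is zero, so regret and excess regret coincide. The two assumptions are our own versions of the smoothness and margin conditions behind \eqref{eq:xzk}, and no proof below relies on \eqref{eq:xzk}. The upper bounds use one more assumption.

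\begin{assumption}[Estimability]\label{as:est}
For a known $c_0\in(0,1]$, we have $n\rho_n\ge n^{c_0}$, and a polynomial-time estimator satisfies $\|\hat\beta-\beta\|_2=O_p(n^{-c_0})$.
\end{assumption}

Theorems~3(i) and~4(i) of \citet{xzk} give conditions under which weighted least squares is such an estimator.

\subsection{Polynomial-time learners and hardness hypotheses}

\begin{definition}
A polynomial-time learner is a randomized algorithm that reads the binary expansion of a sample of size $n$ and stops in time polynomial in $n$. It outputs a Boolean circuit that computes a regime $\hat d_n(x)$ from the leading binary digits of $x$.
\end{definition}

The output need not belong to any sieve, and the learner may depend on $p,q,\nu,B$ and $c_0$.

A \emph{game} with $m$ players is an affine map $g(z)=g^0+Jz$ on $[0,1]^m$ with rational coefficients. Here $z_i$ is the probability that player $i$ chooses action $1$, and $g_i(z)$ is the advantage of that action. The average regret of a profile $z$ is
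\[
\gap(z)=\frac1m\sum_{i=1}^m\ell\{g_i(z),z_i\}.
\]
The game is \emph{sparse} if its coefficients lie in $[-1,1]$ and have $O(\log m)$ bits, and each row and column of $J$ has at most three nonzero entries. After scaling and rounding, two-action polymatrix games of degree three are sparse games. \citet[Theorem~1]{rubinstein} proved that, in those games, it is PPAD-complete to bring every player's regret below a certain constant. Hence, for some $\varepsilon_0>0$, it is PPAD-hard to find $z$ with $\gap(z)\le\varepsilon_0/m$ in a sparse game.

\begin{hypothesis}\label{h1}
Some problem in PPAD has no randomized polynomial-time algorithm.
\end{hypothesis}

\begin{hypothesis}\label{h2}
There is $\varepsilon_1>0$ with the following property. For no $c>0$ does a randomized algorithm with running time $\exp\{O(m^{1-c})\}$ find, in every sparse game and with probability at least $2/3$, a profile with $\gap(z)\le\varepsilon_1$.
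\end{hypothesis}

By Markov's inequality, a small gap means that almost all players have small regret. \citet[Theorem~2]{bpr} show that this weaker goal needs nearly exponential time under two conjectures. These are the exponential time hypothesis for PPAD and a quasilinear PCP theorem for PPAD. A proof of the second appears in a recent preprint \citep{openai}. Granting that proof, Hypothesis~\ref{h2} follows from the randomized form of the first. We use Hypothesis~\ref{h2} only as stated.

\subsection{Guess-and-refine learning}\label{sec:alg}

Divide $\cX$ into $L$ equal dyadic cubes, called cells. For $x$ in a cell $Q$ and $y$ in a cell $Q'$, let $\hat\Pi(x,y)$ be $L$ times the average, over units in $Q$, of the fraction of their neighbors that lie in $Q'$. We set $0/0=0$. Let $\hat a(x)$ and $\hat b(x)$ be the values given by $\hat\beta$ at the center of $Q$, and put $\hat k=\hat b\hat\Pi$. Define $\hat\tau$ from $\hat a$ and $\hat k$ as in \eqref{eq:tau}, and let
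\[
\hat\cR(d)=\int_{\cX}\ell\{\hat\tau(x;d),d(x)\}\,dx .
\]

The learner maintains a \emph{state} $(S,d)$. The set $S$ is a union of undecided cells, and $d$ is a regime that is constant on cells and vanishes on $S$. Three operations act on a state.

\emph{Sampling.} Draw $y_1,\dots,y_M$ uniformly from $S$, draw independent fair bits $e_1,\dots,e_M$, and set
\begin{equation}\label{eq:sample}
\tilde v(x)=\hat\tau(x;d)+\frac{|S|}{M}\sum_{i=1}^M\hat k(x,y_i)e_i .
\end{equation}
The bits are guesses of the values $d^*(y_i)$.

\emph{Updating.} Given a level $t$ and a function $v$ that is constant on cells, replace the state by
\begin{equation}\label{eq:update}
\bigl(S\cap\{|v|\le t/4\},\ d+\one_{S\cap\{v>t/4\}}\bigr).
\end{equation}

\emph{Completing.} Among the functions $f:\cX\to[0,1]$ that are constant on cells and equal to $d$ off $S$, minimize
\begin{equation}\label{eq:lp}
\int_S|\hat\tau(x;f)|\,dx+\int_{\cX\setminus S}\ell\{\hat\tau(x;f),d(x)\}\,dx .
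\end{equation}
This is a linear program. Return the regime that treats, in each cell, a slab whose share of the volume is $f$.

Algorithm~\ref{alg} combines these operations for $p\le1$ and $\nu<1$. From now on, for $0<\nu<\min(1,q/p)$, we write
\begin{equation}\label{eq:gamma}
D=q-p\nu,\qquad s=\max(p,q),\qquad
\gamma=\frac{1+\nu}{1-\nu s/q}\left(\frac12+\frac pD\right).
\end{equation}
For $p\le q$ this is the exponent in the abstract. The constants $t_0,C_1,C_2$ are large and depend only on $p,q,\nu,B$. In particular, $t_0$ bounds $|\tau|$.

\begin{algorithm}[ht]
\caption{Guess-and-refine learning.}\label{alg}
\begin{algorithmic}[1]
\State Compute $\hat a$ and $\hat k$ with $L\asymp(\log n)^{\gamma q/p}$.
\State Set $(S,d)=(\cX,0)$ and $t=t_0$.
\While{$S\neq\emptyset$ and $t^{1+\nu}>(\log\log n/\log n)^\gamma$}
\State Let $H$ be the largest power of two with $H^{p+D/2}\le(t/t_0)^{1-\nu}$.
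\State Compute $\tilde v$ from \eqref{eq:sample} with $M=\lceil C_1H^{-D}\log(4L)\rceil$.
\For{each dyadic cube $Q$ of side $H$ that meets $S$}
\State Pick $x_Q\in Q\cap S$, and draw $v_Q$ uniformly from the multiples of $t/8$ in $[-t,t]$.
\State Set $v(x)=v_Q+\tilde v(x)-\tilde v(x_Q)$ for $x\in Q$.
\EndFor
\State Update the state by \eqref{eq:update}, and halve $t$.
\EndWhile
\State Complete the state by \eqref{eq:lp}.
\State Run steps 2--10 independently $n^{C_2}$ times, and return the regime with the least $\hat\cR$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
Guessing the labels of a small sample is the exhaustive sampling method of \citet{akk}. A related sampling argument for equilibria is due to \citet{lmm}. Fixing the clear cases and recursing on the rest is an idea of \citet{ks}. Steps~7 and~8 add a control variate, which is what brings smoothness into the exponent.
\end{remark}

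\section{Theoretical results}\label{sec:theory}

We first record when polynomial rates are available, and then give the lower bounds and the matching upper bound.

\subsection{Polynomial rates}

\begin{theorem}\label{th:poly}
Let $p,\nu>0$, and suppose that Assumptions~\ref{as:smooth}--\ref{as:est} hold. There is $c>0$, depending only on $p,q,\nu,c_0$, such that

(i) for a suitable $L$, the minimizer of $\hat\cR$ over the $2^L$ regimes that are constant on cells has regret $O_p(n^{-c})$;

(ii) if $\nu\ge1$, some polynomial-time learner has regret $O_p(n^{-c})$.
\end{theorem}

Part (i) is the analogue of \eqref{eq:xzk} in our class. It shows that the obstruction below is not a lack of information.

\subsection{Lower bounds for polynomial-time learners}

For the lower bounds we fix a simple experiment. Treatments are independent given the covariates, with known propensity score $1/2$ or $1/2+0.3\,\mathrm{sign}(x_1)$. These are the constant and stratified designs in the simulations of \citet{xzk}. The outcome is $A_i\delta(X_i,\bar A_i)$ plus an independent random sign, where $\bar A_i$ is the treated fraction of the neighbors of unit $i$. The sequence $\rho_n\in(0,1]$ is any sequence computable in polynomial time.

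\begin{theorem}\label{th:lower}
Let $p>0$ and $0<\nu<\min(1,q/p)$ be rational, and let $B\ge B_0(p,q,\nu)$. Fix either design and any polynomial-time learner.

(i) Under Hypothesis~\ref{h1}, there are a model in $\cM(p,\nu,B)$ and sample sizes $n_i\to\infty$ such that, for every $c>0$,
\[
P\{\cR(\hat d_{n_i})>n_i^{-c}\}\to1 .
\]

(ii) Under Hypothesis~\ref{h2}, there are a model in $\cM(p,\nu,B)$ and sample sizes $n_i\to\infty$ such that, for every $c>0$,
\[
P\{\cR(\hat d_{n_i})>(\log n_i)^{-\gamma-c}\}\to1 .
\]

In these models $X$ is uniform, $U$ is a random sign, and $1/8\le G\le7/8$. The contrast is $\delta(x,\bar a)=1-\beta_0x_1-2\bar a$, with a constant $\beta_0=\beta_0(p,q,\nu)$ that the learner may know. Under the stratified design, the models also satisfy the conditioning requirement of \citet[Assumption~8]{xzk}.
\end{theorem}

The contrast in these models is very simple: treatment becomes less attractive as more neighbors take it. All of the difficulty lies in who is connected to whom. Although the network is undirected, one binary latent variable lets the influence of $y$ on $x$ be chosen separately from that of $x$ on $y$.

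\begin{remark}
The sign of the spillover matters. Under the complementarity condition of \citet[Theorem~2(i)]{xzk} we have $k\ge0$, so $\hat k$ can be replaced by its positive part without increasing its error. Best-response iteration from $d=0$ is then increasing, and it reaches $\hat\cR=0$ within $L$ steps. By Lemma~\ref{lem:est} and \eqref{eq:transfer} below, this gives a polynomial rate under Assumptions~\ref{as:smooth} and~\ref{as:est}.
\end{remark}

\subsection{The optimal exponent}

\begin{theorem}\label{th:upper}
Let $0<p\le1$ and $0<\nu<1$, and suppose that Assumptions~\ref{as:smooth}--\ref{as:est} hold. Algorithm~\ref{alg} runs in polynomial time, and
\[
\cR(\hat d_n)=O_p\{(\log\log n/\log n)^{\gamma}\}.
\]
\end{theorem}

Theorems~\ref{th:lower}(ii) and~\ref{th:upper} together give the main conclusion.

\begin{corollary}
Assume Hypothesis~\ref{h2}. Let $0<p\le1$ and $0<\nu<1$ be rational, and let $B\ge B_0$. Consider the experiment of Theorem~\ref{th:lower}, with $n\rho_n\ge n^{c_0}$ and with $\beta$ supplied to the learner. Consider the numbers $\gamma'$ for which some polynomial-time learner has regret $O_p\{(\log n)^{-\gamma'}\}$ at every model in $\cM(p,\nu,B)$. Their supremum is
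\[
\frac{1+\nu}{1-\nu}\left(\frac12+\frac p{q-p\nu}\right).
\]
\end{corollary}

The exponent can be read as follows. Regret $t^{1+\nu}$ calls for the equilibrium effect to within $t$, on a set of mass $t^\nu$ where people are nearly indifferent. This set meets about $N=H^{-D}$ cubes of side $H$. One guess per cube leaves a kernel of size $H^p$, and $N$ sampled labels integrate that kernel with error $t^\nu H^pN^{-1/2}$. Setting this error equal to $t$ gives $t^{1+\nu}=N^{-\gamma}$, and polynomial time allows about $\log n$ guesses. The lower bound shows that a hard game with $N$ players fits at exactly these scales.

\section{Discussion}\label{sec:disc}

An accurate estimate of the treatment effect does not by itself give a good Nash regime. For $\nu<\min(1,q/p)$, and under our hypotheses, the cost of finding the equilibrium turns a polynomial rate into a polylogarithmic one. This does not contradict the theorems of \citet{xzk}. It shows that, in our class, a polynomial rate for an implementable procedure needs more structure, such as complementarity or $\nu\ge1$.

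The lower bounds are conditional, and they hold along a subsequence of sample sizes at a model built against the learner. They say nothing about the particular networks simulated by \citet{xzk}. The exponent is determined only for $p\le1$. For $p>1$ and $\nu<\min(1,q/p)$, Theorem~\ref{th:upper} applied with smoothness one shows that the rate is still polylogarithmic, but our two exponents differ. Whether polynomial rates are attainable in polynomial time for $q/p\le\nu<1$ remains open.

\appendix
\section*{Supplementary material}

Unless specified otherwise, $c$ and $C$ denote positive constants that may change from line to line. In Section~\ref{sec:up} they depend only on $p,q,\nu,B,c_0$. In Section~\ref{sec:low} they depend only on $p,q,\nu$.

\section{Proofs of the upper bounds}\label{sec:up}

Put $p_1=\min(p,1)$, $\tau^*=\tau(\cdot;d^*)$ and $\zeta=\|\hat a-a\|_\infty+\|\hat k-k\|_\infty$. After changing $d^*$ on a null set, $d^*=\one\{\tau^*>0\}$. By Assumption~\ref{as:smooth}, the functions $\Pi$, $k$ and $\tau^*$ are bounded and $p_1$-H\"older. By Assumption~\ref{as:margin}, $|\{|\tau^*|\le t\}|\le Ct^\nu$. For every regime $d$,
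\begin{equation}\label{eq:transfer}
\|\hat\tau(\cdot;d)-\tau(\cdot;d)\|_\infty\le\zeta,\qquad
\cR(d)\le B\{\hat\cR(d)+\zeta\},\qquad \hat\cR(d)\le B\cR(d)+\zeta .
\end{equation}
Rounding the estimates and the slabs to $n$ binary digits adds exponentially small errors, which we omit.

\subsection{Two lemmas}

\begin{lemma}\label{lem:est}
If $L\le n^{c_0/2}$, then $\zeta=O_p(L^{-p_1/q}+n^{-c_0/5})$.
\end{lemma}

\begin{proof}
Given $(X_i,U_i)$, the number of neighbors of $i$ in a cell $Q'$ is binomial, with mean of order $n\rho_n/L\ge n^{c_0/2}$. By Chernoff's inequality and a union bound, with probability tending to one all these counts have relative error at most $n^{-c_0/5}$. On that event, $L$ times the fraction of the neighbors of $i$ in $Q'$ equals
\[
L\int_{Q'}\Pi(X_i,U_i,y)\,dy+O(n^{-c_0/5}).
\]
With probability tending to one, each cell contains at least $cn/L$ units. Given the covariates, the leading terms above are bounded and independent over $i$. By Hoeffding's inequality and a union bound, their averages over cells are all within $n^{-c_0/5}$ of the averages of $L\int_{Q'}\Pi(X_i,y)\,dy$, with probability tending to one. H\"older continuity and Assumption~\ref{as:est} finish the proof.
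\end{proof}

Call a state \emph{valid at level $t$} if $|\tau^*|\le t$ on $S$ and $d=d^*$ off $S$. A valid state has $|S|\le Ct^\nu$. The initial state is valid at level $t_0$, and a valid state with $S=\emptyset$ is valid at every level.

\begin{lemma}\label{lem:state}
Let $(S,d)$ be valid at level $t$.

(a) If $|v-\tau^*|\le t/4$ on $S$, then the state \eqref{eq:update} is valid at level $t/2$.

(b) The completed regime $\tilde d$ has $\hat\cR(\tilde d)\le Ct^{1+\nu}+\zeta$.
\end{lemma}

\begin{proof}
On $S$, if $|v|>t/4$ then $\tau^*$ has the sign of $v$, and otherwise $|\tau^*|\le t/2$. This proves (a).

For (b), note that $\hat\tau(\cdot;f)$ depends only on the cell averages of $f$. Since $\ell(v,z)\le|v|$, it follows that $\hat\cR(\tilde d)$ is at most the minimum of \eqref{eq:lp}. The cell averages of $d^*$ are feasible, and by \eqref{eq:transfer} they give a value of at most $t|S|+\zeta$.
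\end{proof}

In \eqref{eq:sample}, the event that $e_i=d^*(y_i)$ for all $i$ has probability $2^{-M}$ and is independent of the points $y_i$. We call it a \emph{correct guess}. Given a valid state and a correct guess, $\tilde v(x)$ is an average of i.i.d.\ terms with mean $\hat\tau(x;d^*)$.

\subsection{Proof of Theorem~\ref{th:upper}}

Let $t_n=(\log\log n/\log n)^{\gamma/(1+\nu)}$. Lemma~\ref{lem:est} gives $\zeta=O_p\{(\log n)^{-\gamma}\}$. We may therefore condition on data with $\zeta\le t_n/16$.

Consider one pass of the loop, starting from a state that is valid at level $t>t_n$. Step~4 gives
\[
H^p\ge ct,\qquad H^{-D}\le Ct^{-(1+\nu)/\gamma}.
\]
In particular, for large $n$ the cubes of side $H$ are unions of cells. Throughout any such cube that meets $S$, we have $|\tau^*|\le t+CH^p\le CH^p$. By the margin condition, the number of these cubes is at most $CH^{p\nu-q}=CH^{-D}$. So with probability at least $17^{-CH^{-D}}$, every $v_Q$ is within $t/16$ of $\tau^*(x_Q)$.

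For $x\in Q$ and all $y$, we have $|\hat k(x,y)-\hat k(x_Q,y)|\le CH^p+2\zeta\le CH^p$. Condition on a correct guess, and apply Hoeffding's inequality with a union bound over the $L$ cells. With probability at least $1/2$, for all these $Q$ and all $x\in Q$,
\[
\bigl|\tilde v(x)-\tilde v(x_Q)-\hat\tau(x;d^*)+\hat\tau(x_Q;d^*)\bigr|
\le C|S|H^p\sqrt{\frac{\log(4L)}M}
\le\frac{Ct^\nu H^{p+D/2}}{\sqrt{C_1}}\le\frac t{16},
\]
provided that $C_1$ is large. When all these events occur, $|v-\tau^*|\le t/16+t/16+2\zeta\le t/4$ on $S$. By Lemma~\ref{lem:state}(a), the pass therefore preserves validity with probability at least
\[
2^{-M-1}17^{-CH^{-D}}\ge\exp\{-Ct^{-(1+\nu)/\gamma}\log(4L)\}.
\]

The levels decrease geometrically. Hence a whole run preserves validity with probability at least
\[
\exp\{-Ct_n^{-(1+\nu)/\gamma}\log\log n\}=n^{-C}.
\]
If $C_2>C$, some run does so with probability tending to one. Lemma~\ref{lem:state}(b) and \eqref{eq:transfer} then give $\cR(\hat d_n)\le C(t_n^{1+\nu}+\zeta)$. Every step takes polynomial time. \qed

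\subsection{Proof of Theorem~\ref{th:poly}}

Take the largest admissible $L\le n^{c_0/2}$. By Lemma~\ref{lem:est}, $\zeta=o_p(n^{-c_1})$ for some $c_1>0$ that depends only on $p,q,c_0$.

(i) Let $d_0$ take, on each cell, the value of $d^*$ at the center of the cell. It differs from $d^*$ only where $|\tau^*|\le CL^{-p_1/q}$, so $\|d_0-d^*\|_1\le CL^{-\nu p_1/q}$. Since $\cR$ is Lipschitz in $L^1$, we get $\cR(d_0)\le CL^{-\nu p_1/q}$. Now apply \eqref{eq:transfer}.

(ii) The margin condition holds with exponent one, so we may take $\nu=1$. Run Algorithm~\ref{alg} with the present $L$ until $t\le n^{-c_1}$, replacing steps~4--8 as follows. Compute $\tilde v$ with a large constant $M$, put $d'=d+\one_{S\cap\{\tilde v>0\}}$, and let $v=\hat\tau(\cdot;d')$.

Suppose that the state is valid and the guess is correct. If $d'(x)\ne d^*(x)$, then either $|\tau^*(x)|\le2\zeta$ or $|\tilde v(x)-\hat\tau(x;d^*)|\ge|\tau^*(x)|/2$. Since $|S|\le Ct$, Hoeffding's inequality and the margin condition give
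\[
E\|d'-d^*\|_1\le C\zeta+2\int_\cX\exp\{-cM\tau^*(x)^2/t^2\}\,dx\le C(\zeta+t/\sqrt M).
\]
Also $\|v-\tau^*\|_\infty\le\zeta+C\|d'-d^*\|_1$. By Markov's inequality, this is at most $t/4$ with probability at least $1/2$, once $M$ is large and $\zeta n^{c_1}$ is small. So each of the $O(\log n)$ passes preserves validity with probability at least $2^{-M-1}$. We conclude as in the proof of Theorem~\ref{th:upper}. \qed

\section{Proof of the lower bounds}\label{sec:low}

The proof has four steps. We turn a sparse game into one with uniformly small coefficients, and embed that game in a smooth continuum game with a margin. We then realize such continuum games as network models. Finally, we assemble one model against the given learner.

\subsection{From sparse games to flat games}

Call a game with $N$ players \emph{flat} if
\[
|J_{ii'}|\le\sqrt{(\log N)/N},\qquad \|J\|_{\rm op}\le1,\qquad |g^0_i|\le\sqrt{N\log N}\qquad\text{for all }i,i'.
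\]
The next lemma is the source of the term $1/2$ in $\gamma$. It uses a Kashin representation \citep{lv}, enforced by an auxiliary zero-sum game. Auxiliary zero-sum games are a standard device in equilibrium reductions \citep[see][]{bpr}.

\begin{lemma}\label{lem:flat}
A randomized polynomial-time algorithm maps a sparse game with $m\ge2$ players to a game with $N\asymp m$ players, where $N$ is a power of $2^q$. With probability at least $1/2$, the new game is flat and has the following property. If a profile has gap $\varepsilon$ in the new game, then its first $m$ coordinates have gap at most $C\varepsilon$ in the sparse game.
\end{lemma}

\begin{proof}
Write the sparse game as $g^0+\Gamma z$. Let $m'=K_0m$ for a large absolute integer $K_0$. Let $V_1,V_2$ be independent $m\times m'$ matrices of i.i.d.\ random signs, divided by $\lceil\sqrt m\rceil$. We claim that with probability at least $1/2$, for $j=1,2$ and all $v\in\mathbb R^m$,
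\begin{equation}\label{eq:random}
\|V_j^\top v\|_1\ge3\|v\|_1,\qquad\|V_j\|_{\rm op}\le C,\qquad
\max_{i,i'}|(V_2^\top V_1)_{ii'}|\le C\sqrt{(\log m)/m}.
\end{equation}
The third bound follows from Hoeffding's inequality. The second is the standard bound $C(\sqrt m+\sqrt{m'})$ for the norm of a random sign matrix \citep[Theorem~4.4.5]{vershynin}. For the first, let $\epsilon_1,\dots,\epsilon_{m'}$ be the unscaled columns. For $\|v\|_2=1$, the second and fourth moments give $E|\epsilon_1^\top v|\ge3^{-1/2}$. By symmetrization and contraction,
\[
E\sup_{\|v\|_2=1}\Bigl|\frac1{m'}\sum_i|\epsilon_i^\top v|-E|\epsilon_1^\top v|\Bigr|\le4\sqrt{m/m'}.
\]
So, with probability at least $1-16/\sqrt{K_0}$, all $v$ satisfy $\|V_j^\top v\|_1\ge(K_0/8)\sqrt m\|v\|_2\ge(K_0/8)\|v\|_1$. This proves the claim.

Assume \eqref{eq:random}. The new profile consists of $z\in[0,1]^m$ and $y,y'\in[0,1]^{m'}$, together with idle players of zero advantage who bring the total to the next power of $2^q$. Put $u=2y-1$, $u'=2y'-1$ and $e=V_1u-\Gamma z$. Give the three groups the advantages
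\[
g^z=g^0+V_1u,\qquad g^y=-V_1^\top V_2u',\qquad g^{y'}=V_2^\top e .
\]
By comparison of support functions, the first bound in \eqref{eq:random} implies $V_1[-1,1]^{m'}\supseteq[-3,3]^m$. Hence $\Gamma z=V_1u_0$ for some $u_0\in[-1,1]^{m'}$. The total regret of the second group is
\[
\tfrac12(\|g^y\|_1-u^\top g^y)\ge\tfrac12(u_0-u)^\top g^y=\tfrac12e^\top V_2u' .
\]
That of the third group is $\frac12(\|V_2^\top e\|_1-e^\top V_2u')$. The two sum to at least $\|e\|_1$. Since $g^z=g^0+\Gamma z+e$, the total regret of $z$ in the sparse game is at most the total regret in the new game.

Each column of $\Gamma$ has at most three nonzero entries, and $\|\Gamma\|_{\rm op}\le3$. By \eqref{eq:random}, the new matrix therefore has entries $O\{\sqrt{(\log m)/m}\}$ and norm $O(1)$, and the new intercepts are $O(\sqrt{m\log m})$. Dividing all advantages by a constant makes the game flat.
\end{proof}

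\subsection{From flat games to smooth games with a margin}

Let $I=[-2,2]^q$. For functions $a_0,k_0$ and a measurable $f:I\to[0,1]$, write
\[
\phi(x;f)=a_0(x)+\int_Ik_0(x,y)f(y)\,dy,\qquad \cE(f)=\int_I\ell\{\phi(x;f),f(x)\}\,dx .
\]
Each player will be represented by a small population, as in \citet{goldberg}. The main difficulty is that a smooth kernel cannot be confined to these populations. We must show that the much larger mass around them creates no unintended approximate equilibria.

\begin{lemma}\label{lem:gadget}
There is $\sigma_0>0$ with the following property. Take a flat game whose number of players $N\ge2$ is a power of $2^q$, and a rational $\sigma\in(0,\sigma_0]$. Then there are explicit functions $a_0,k_0$, disjoint balls $O_1,\dots,O_N\subset I$, and a number
\[
\theta\asymp\bigl\{\sigma^{s+1}N^{-1/2-p/D}(\log N)^{-1/2}\bigr\}^{1/(1-\nu s/q)}
\]
such that the following hold.

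(a) On $[-3,3]^q$ we have $\|a_0\|_{(p)}\le C$, and $a_0\le-c$ outside $I$. The kernel $k_0$ is supported in $I\times I$, and $\|k_0\|_{(p)}\le C\sigma^q$.

(b) If $\cE(f)\le\theta^{1+\nu}$, then the vector $z$ of averages of $f$ over the balls $O_i$ has $\gap(z)\le C\sigma$.

(c) Some $f^*:I\to\{0,1\}$ has $\cE(f^*)=0$ and $|\{x\in I:|\phi(x;f^*)|\le u\}|\le Cu^\nu$ for all $u>0$.
\end{lemma}

\begin{proof}
\emph{Centers.} Call a positive integer $i$ free if $\lfloor iD/q\rfloor>\lfloor(i-1)D/q\rfloor$. Choose $j$ with $N=2^{q\lfloor jD/q\rfloor}$. Let $F=\{\xi_1,\dots,\xi_N\}$ be the set of points of $[0,1)^q$ whose coordinates have nonzero binary digits only at free positions $i\le j$. With $H=2^{-j}/5$, these points are at least $5H$ apart, and $N\asymp H^{-D}$. In particular, $NH^q\asymp H^{p\nu}\le1$.

Write $\varrho(x)=\dist(x,F)$. For every $i\ge0$, the set $F$ is covered by at most $2^{iD}$ cubes of side $2^{-i}$. Therefore
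\begin{equation}\label{eq:tube}
|\{x\in I:\varrho(x)\le r\}|\le Cr^{q-D}=Cr^{p\nu}\qquad(r>0).
\end{equation}

\emph{Scales.} Define
\[
\theta^{1-\nu s/q}=\frac{\sigma^{s+1}H^p}{\sqrt{N\log N}},\qquad
\mu=\theta^\nu,\qquad w=\frac\mu N,\qquad t=\frac\theta\sigma,\qquad T=t\sqrt{N\log N}.
\]
Then $T=\sigma^sH^p\mu^{s/q}$ and $\theta\le T\le H^p$. Let $O_i$ be the closed ball of volume $w$ centered at $\xi_i$. Let $h\asymp(\mu/N)^{1/q}$ be its radius, and put $\omega=T^{1/p}/h$. Since $\theta\le\sigma H^p$, we have $(h/H)^q\asymp(\theta/H^p)^\nu\le\sigma^\nu$. So $2h\le H$ if $\sigma_0$ is small. From $NH^q\le C$ and $s\ge p$ we also get
\begin{equation}\label{eq:scales}
\omega\le C\sigma\mu^{(s-p)/(pq)},\qquad
\theta h^{-s}\le Th^{-s}\le CH^pN^{s/q}\le CH^{p-s}.
\end{equation}

\emph{Construction.} Let $\psi_i(x)=\psi\{(x-\xi_i)/H\}$, where $\psi$ is a fixed smooth function with values in $[0,1]$ that equals one on $\{|x|\le1\}$ and vanishes on $\{|x|\ge2\}$. Let $\Delta$ be the regularized distance to $F$ \citep[Chapter~VI, Theorem~2]{stein}. It is smooth off $F$ and satisfies $c\varrho\le\Delta\le C\varrho$ and $|\partial^\alpha\Delta|\le C_\alpha\varrho^{1-|\alpha|}$, with constants independent of $F$. Set
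\begin{gather*}
\Lambda(r)=\theta(r/h)^s+(r-h)_+^p,\qquad
W=\Bigl(1-\sum_i\psi_i\Bigr)\Delta^p+\sum_i\psi_i\,\Lambda(|\cdot-\xi_i|),\\
a_0=-W+t\sum_ig_i^0\psi_i,\qquad
k_0(x,y)=\frac tw\sum_{i,i'}J_{ii'}\psi_i(x)\psi_{i'}(y).
\end{gather*}
With $\tilde z_i=w^{-1}\int\psi_if$, this gives
\begin{equation}\label{eq:phi}
\phi(x;f)=-W(x)+t\sum_i\psi_i(x)g_i(\tilde z),\qquad W\ge c(\varrho-h)_+^p .
\end{equation}

\emph{Proof of (a).} Suppose that a function vanishes on a closed set $Z$, and that off $Z$ its derivatives of each order $r\le\lceil p\rceil$ are at most $C\dist(\cdot,Z)^{p-r}$. Then its $p$-H\"older norm is bounded on bounded cubes. Indeed, one uses the mean value theorem for pairs with $|x-y|\le\dist(x,Z)/2$, and the pointwise bounds for other pairs.

This criterion applies to $(1-\sum\psi_i)\Delta^p$ with $Z=F$. By \eqref{eq:scales}, it applies to $\sum\psi_i\theta h^{-s}|\cdot-\xi_i|^s$ with $Z=F$. It applies to $\sum\psi_i(|\cdot-\xi_i|-h)_+^p$ with $Z=\bigcup O_i$. The remaining part of $a_0$, and the kernel $k_0$, are sums of disjointly supported bumps of width $H$. By flatness, their heights are at most $T\le H^p$ and $T/\mu\le\sigma^qH^p$, respectively. Finally, outside $I$ we have $a_0=-\Delta^p$ and $\varrho\ge1$.

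\emph{A bound on the treated mass.} Suppose that $\cE(f)\le\theta^{1+\nu}=\theta\mu$, and put $\Theta=1+\|\tilde z\|_1/N$. Since $f\le1$, we have $\Theta\le C/\mu$. We show that in fact $\Theta\le C$.

Flatness gives $t|g_i(\tilde z)|\le T\Theta$. By \eqref{eq:phi}, for a large constant $C_3$ we have $\phi\le-T$ on the set
\[
Z_1=\{x\in I:\varrho(x)>h(1+C_3\omega\Theta^{1/p})\}.
\]
Thus $\int_{Z_1}f\le\cE(f)/T\le\mu$. The rest of $I$ has volume at most $\mu(1+C_3\omega\Theta^{1/p})^q$. Since $\mu(\Theta-1)\le\int_If$, it follows that
\[
\Theta\le2+(1+C_3\omega\Theta^{1/p})^q\le C+C\omega^q\Theta^{q/p}.
\]
Now $\Theta^{q/p}\le\Theta^{s/p}\le C\Theta\mu^{-(s-p)/p}$. Together with \eqref{eq:scales}, this gives $\Theta\le C+C\sigma^q\Theta$. Hence $\Theta\le C$ if $\sigma_0$ is small.

\emph{Proof of (b).} Write $\tilde z-z=e'+e''$, where $e''_i=w^{-1}\int_{Z_1}\psi_if$. The term $e'_i$ comes from a shell of relative thickness $O(\omega)$ around $O_i$, so $0\le e'_i\le C\omega\le C\sigma$. By flatness,
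\[
\|Je'\|_1\le\sqrt N\|e'\|_2\le C\sigma N,\qquad
\|Je''\|_1\le\sqrt{N\log N}\,\frac{\cE(f)}{Tw}\le\sigma N .
\]
On $O_i$, \eqref{eq:phi} gives $|\phi(x;f)-tg_i(z)|\le\theta+t|\{J(\tilde z-z)\}_i|$. Since $\ell$ is affine in its second argument and Lipschitz in its first,
\[
t\mu\gap(z)=\sum_i\int_{O_i}\ell\{tg_i(z),f(x)\}\,dx
\le\cE(f)+\theta\mu+tw\|J(\tilde z-z)\|_1\le C\sigma t\mu .
\]

\emph{Proof of (c).} The functions $f:I\to[0,1]$ form a convex, weakly compact subset of $L^2(I)$. The map $f\mapsto\phi(\cdot;f)$ is continuous from the weak topology to the sup norm, because $k_0$ has finite rank. So the correspondence that sends $f$ to the maximizers $f'$ of $\int f'\phi(\cdot;f)$ has a closed graph and nonempty convex values. By the Kakutani--Fan--Glicksberg theorem it has a fixed point $f^*$, and $\cE(f^*)=0$.

For $f^*$, the bound on the treated mass gives $t|g_i(\tilde z)|\le CT=C\omega^ph^p$. If $\sigma_0$ is small, \eqref{eq:phi} then yields $\phi\le-c\varrho^p$ on $\{\varrho\ge2h\}$. By \eqref{eq:tube}, this region contributes at most $Cu^\nu$ to the volume of $\{|\phi|\le u\}$.

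Within distance $2h$ of $\xi_i$, the function $\phi$ is a constant minus $\Lambda(|x-\xi_i|)$. If $|\phi|\le u$ at two radii $r_1<r_2$, then $(r_2/h)^s-(r_1/h)^s\le2u/\theta$. As $q\le s$, this implies $(r_2/h)^q-(r_1/h)^q\le(2u/\theta)^{q/s}$. Since $\nu<q/s$, these $N$ balls together contribute at most
\[
\mu\min\{2^q,(2u/\theta)^{q/s}\}\le C\mu(u/\theta)^\nu=Cu^\nu .
\]
In particular, $\phi(\cdot;f^*)\neq0$ almost everywhere. So $f^*\in\{0,1\}$ almost everywhere.
\end{proof}

\subsection{From smooth games to network models}

We call a pair from Lemma~\ref{lem:gadget} a \emph{gadget}. We next build a model with room for infinitely many gadgets.

Let $\Omega=\{x\in\cX:x_1>0\}$ and $x^0=(1/4,0,\dots,0)$. For $j\ge3$, put $x^j=x^0+(4^{-j},0,\dots,0)$ and $r_j=4^{-j}/12$. \emph{Slot} $j$ is the cube $x^j+r_j[-3,3]^q$, with local coordinate $x'=(x-x^j)/r_j$. The slots are disjoint. A \emph{filling} assigns gadgets $(a_j,k_j)$ to some of the slots, subject to $\sigma\le r_j$ in slot $j$. Write $\phi_j$ and $\cE_j$ for the corresponding functionals. For a regime $d$, define
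\[
f(x)=\tfrac12\{1+d(x)-d(-x)\}\quad(x\in\Omega),\qquad f_j(x')=f(x^j+r_jx')\quad(x'\in I).
\]

\begin{lemma}\label{lem:network}
Every filling defines a model in $\cM(p,\nu,B_0)$ with the properties listed at the end of Theorem~\ref{th:lower}. For each filled slot $j$ and each regime $d$,
\begin{equation}\label{eq:sound}
r_j^{p+q}\cE_j(f_j)\le C\cR(d).
\end{equation}
If two fillings agree on all slots before $j$, then their functions $G$, and their regret functionals, differ uniformly by at most $Cr_j^p$.
\end{lemma}

\begin{proof}
\emph{Construction.} Take fixed smooth cutoffs $\chi_0$ and $\chi$ with values in $[0,1]$. The first equals one where $\|x-x^0\|_\infty\le1/32$ and vanishes where $\|x-x^0\|_\infty\ge1/16$. The second equals one on $I$ and vanishes outside $[-3,3]^q$. On $\Omega$, let $A_0(x)=-\{1-\chi_0(x)\}x_1-\chi_0(x)|x-x^0|^p$ and
\[
A(x)=A_0(x)+\sum_j\chi(x')\{r_j^pa_j(x')-A_0(x)\},\qquad
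K(x,y)=\sum_jr_j^{p-q}k_j(x',y').
\]
The sums run over the filled slots, each with its own local coordinates. By Lemma~\ref{lem:gadget}(a) and $\sigma\le r_j$, every summand is $r_j^p$ times a function of the local coordinates with bounded $p$-H\"older norm. The supports are disjoint, so $\|A\|_{(p)}+\|K\|_{(p)}\le C$.

Let $\lambda$ be a fixed smooth probability density supported in the interior of $\Omega\cap\{x_1>3/8\}$. For $x,y\in\Omega$, put
\[
b_0(x)=A(x)+x_1+\tfrac12\int_\Omega K(x,y)\,dy,\qquad
\kappa(x,y)=\tfrac{15}8\beta_0\bigl\{\tfrac12K(x,y)-b_0(x)\lambda(y)\bigr\}.
\]
Choose the rational constant $\beta_0>0$ so that $|\kappa|\le1/8$ for every filling. Extend $\kappa$ to $\cX^2$ as an odd function of each argument. It vanishes near $\{x_1=0\}$ and near $\{y_1=0\}$, so the extension has bounded $p$-H\"older norm. Let $X$ be uniform, let $U$ be a random sign, and set
\[
G(x,u,y,v)=\tfrac12\bigl\{1+\tfrac14(u+v)+u\kappa(x,y)+v\kappa(y,x)\bigr\}.
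\]
This function is symmetric and lies in $[1/8,7/8]$, and Assumption~\ref{as:smooth} holds. Since $\int_\cX\kappa(x,y)\,dy=0$,
\[
\Pi(x,u,y)=1+\frac{u\,\kappa(x,y)}{1+u/4},\qquad \Pi(x,y)=1-\tfrac4{15}\kappa(x,y).
\]
With $\delta(x,\bar a)=1-\beta_0x_1-2\bar a$, we obtain $\tau(x;d)=\beta_0\varphi(x)-m_d$, where
\[
m_d=\int_\cX(2d-1),\qquad \varphi(x)=-x_1+\frac8{15\beta_0}\int_\cX\kappa(x,y)d(y)\,dy .
\]
The function $\varphi$ is odd. Since $\int_\cX\kappa(x,\cdot)d=\int_\Omega\kappa(x,\cdot)(2f-1)$, for $x\in\Omega$ we have
\begin{equation}\label{eq:varphi}
\varphi(x)=A(x)+\int_\Omega K(x,y)f(y)\,dy-2b_0(x)\int_\Omega\lambda f .
\end{equation}
The slots from $j$ onward change $A$ and $K$, and hence $\kappa$, by at most $Cr_j^p$. This proves the last assertion of the lemma.

\emph{Proof of \eqref{eq:sound}.} We have $2\ell(v,z)=|v|-(2z-1)v$ and $|v-m_d|+|v+m_d|\ge2|v|$. Therefore, for $x\in\Omega$,
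\[
\ell\{\tau(x;d),d(x)\}+\ell\{\tau(-x;d),d(-x)\}\ge2\beta_0\ell\{\varphi(x),f(x)\}+m_d\{d(x)+d(-x)-1\}.
\]
The last term integrates over $\Omega$ to $m_d^2/2\ge0$. Thus $\cR(d)\ge2\beta_0\int_\Omega\ell(\varphi,f)$. On the support of $\lambda$ we have $\varphi=-x_1\le-3/8$, so $\int\lambda f\le C\cR(d)$. By \eqref{eq:varphi}, on the inner cube $x^j+r_jI$ the function $\varphi(x)$ is then within $C\cR(d)$ of $r_j^p\phi_j(x';f_j)$. Integrating over this cube gives \eqref{eq:sound}.

\emph{A Nash regime with a margin.} On the inner cube of each filled slot, let $d^*$ be the function from Lemma~\ref{lem:gadget}(c), in local coordinates. Let $d^*=0$ on the rest of $\Omega$, and put $d^*(-x)=1-d^*(x)$. Then $m_{d^*}=0$, $f=d^*$ on $\Omega$, and $\int\lambda f=0$.

On the inner cube of a filled slot, $\varphi(x)=r_j^p\phi_j(x';f_j)$. On the rest of $\Omega$, Lemma~\ref{lem:gadget}(a) gives $\varphi=A\le-c\min(x_1,|x-x^0|^p)$. As $\tau(\cdot;d^*)=\beta_0\varphi$ is odd, $d^*$ is a Nash regime. For $u\le1$,
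\[
|\{|\varphi|\le u\}|\le Cu+Cu^{q/p}+C\sum_jr_j^{q-p\nu}u^\nu\le Cu^\nu .
\]
So Assumption~\ref{as:margin} holds.

\emph{Conditioning.} Let $\pi$ be the stratified propensity score, and let $\bar\pi(x,u)=\int\Pi(x,u,y)\pi(y)\,dy$. Assumption~8 of \citet{xzk} requires the second moment matrix of $(1,X^\top,\bar\pi,\bar\pi X^\top)$ to be nonsingular. For $x\in\Omega$,
\[
\bar\pi(x,u)=\frac12-\frac98\beta_0\frac{u}{1+u/4}\{A(x)+x_1\}.
\]
Near $x^0$ we have $A(x)+x_1>0$, so the two values of $u$ give different values of $\bar\pi$. Suppose that affine functions $l_1,l_2$ satisfy $l_1(X)+\bar\pi(X,U)l_2(X)=0$ almost surely. Then $l_2$ vanishes near $x^0$, and hence $l_1=l_2=0$. The matrix is therefore nonsingular.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

Fix the learner. For a positive integer $i$, define
\[
\begin{array}{lll}
\text{in case (i):}&\eta_i(n)=n^{-1/i},&\varepsilon(m)=\varepsilon_0/m;\\[2pt]
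\text{in case (ii):}&\eta_i(n)=(\log n)^{-\gamma-1/i},&\varepsilon(m)=\varepsilon_1 .
\end{array}
\]

\begin{lemma}\label{lem:step}
Assume Hypothesis~\ref{h1} in case (i) and Hypothesis~\ref{h2} in case (ii). Fix a filling of finitely many slots, an empty slot $j$, and positive integers $i$ and $n_0$. Then slot $j$ can be filled so that $P\{\cR(\hat d_n)\le\eta_i(n)\}<1/i$ for some $n\ge n_0$.
\end{lemma}

\begin{proof}
Suppose instead that this probability is at least $1/i$ for every admissible gadget in slot $j$ and every $n\ge n_0$. We construct an algorithm that finds a profile with gap at most $\varepsilon(m)$ in any sparse game. The given filling is described by finitely many rational numbers, which we build into the algorithm together with $i$, $j$ and $n_0$.

Apply Lemma~\ref{lem:flat}, and suppose that it succeeds. Apply Lemma~\ref{lem:gadget} with $\sigma=\min\{\sigma_0,r_j,c\,\varepsilon(m)\}$, taking all constants rational, and place the gadget in slot $j$. Suppose that a regime $d$ satisfies
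\begin{equation}\label{eq:target}
\cR(d)\le c\,r_j^{p+q}\theta^{1+\nu}.
\end{equation}
If the constants $c$ are small, then \eqref{eq:sound} and Lemmas~\ref{lem:flat} and~\ref{lem:gadget}(b) apply. They show that the averages of $f_j$ over $O_1,\dots,O_m$ have gap at most $\varepsilon(m)/2$ in the sparse game.

In case (i), the right side of \eqref{eq:target} is at least $m^{-C}$ for large $m$. It therefore exceeds $\eta_i(n)$ when $n$ is a suitable power of $m$. In case (ii), $\sigma$ does not depend on $m$, and by \eqref{eq:gamma} the right side is $m^{-\gamma+o(1)}$. Choose a rational $c'\in(0,1)$ with $(1-c')(\gamma+1/i)>\gamma$. Then the right side exceeds $\eta_i(n)$ for $n=2^{\lceil m^{1-c'}\rceil}$ and large $m$.

We now simulate a sample of size $n$. The function $G$ can be evaluated to within $n^{-3}$ in time polynomial in $m$ and $n$. Indeed, $p$ and $\nu$ are rational, all scales are at least $m^{-C}$ for large $m$, and the fixed bump functions can be taken to be standard ones. The function $\Delta$ is a locally finite sum of bumps over dyadic Whitney cubes. It is needed only where $\varrho\ge H$, which involves polynomially many cubes.

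The outcomes are rational affine functions of the covariates, given the graph, the treatments and the noise. Drawing polynomially many extra digits of the covariates therefore determines every digit that the learner reads, except with exponentially small probability. So the learner's input can be generated in time polynomial in $m$ and $n$, with total variation error $O(1/n)$.

Run the learner on this input. Evaluate its circuit at polynomially many random points, to estimate each of the $m$ averages to within $\varepsilon(m)/14$ with high probability. The gap of a sparse game is $7$-Lipschitz in the sup norm. So for large $m$, with probability at least $1/(4i)$, the estimates form a profile with gap at most $\varepsilon(m)$. An attempt in which Lemma~\ref{lem:flat} fails is stopped at the same time bound.

The gap can be checked directly, so a constant number of attempts gives success probability $2/3$. The running time is polynomial in $m$ in case (i), and $\exp\{O(m^{1-c'})\}$ in case (ii). This contradicts Hypothesis~\ref{h1} and Hypothesis~\ref{h2}, respectively.
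\end{proof}

It remains to combine the gadgets. The use of disjoint regions at shrinking scales follows the method of individual lower bounds in nonparametric regression \citep[Chapter~3]{gyorfi}.

Start with the empty filling, $j_1=3$ and $n_0=2$. At stage $i$, use Lemma~\ref{lem:step} to fill slot $j_i$ and to find $n_i>n_{i-1}$ with $P\{\cR(\hat d_{n_i})\le\eta_i(n_i)\}<1/i$. Then choose $j_{i+1}>j_i$ so large that the bound $Cr_{j_{i+1}}^p$ in Lemma~\ref{lem:network} is at most
\[
\min\{\eta_i(n_i)/2,\ 1/(in_i^2)\}.
\]
Consider the model given by the union of all stages. By Lemma~\ref{lem:network}, it belongs to $\cM(p,\nu,B_0)$ and has the listed properties.

Compare this model with that of stage $i$. Their regrets differ by at most $\eta_i(n_i)/2$. By coupling the edges, their samples of size $n_i$ differ by at most $1/i$ in total variation. Hence, in the final model,
\[
P\{\cR(\hat d_{n_i})\le\eta_i(n_i)/2\}\le2/i .
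\]
For fixed $c>0$ and large $i$, the number $\eta_i(n_i)/2$ exceeds $n_i^{-c}$ in case (i) and $(\log n_i)^{-\gamma-c}$ in case (ii). This proves the theorem. \qed

\end{document}
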